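\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,algorithm,algpseudocode,fullpage,natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\bias}{bias}

\begin{document}

\title{\bf Minimax Regression Adjustment with Model-Free Covariates for Network Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression adjustment can recover a Global Average Treatment Effect (GATE) from a Bernoulli experiment on $n$ networked units when outcomes are linear in $s$ unknown features among $M$ candidates. Han and Ugander proved consistency in this model under a restricted eigenvalue condition, which fails for standard features once degrees grow. In this work we remove the condition and determine the minimax rate for bounded mean outcomes. If the features use neighborhoods of at most $N$ units, the worst-case mean squared error is of order
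\[
\min\Big\{1,\ \Gamma^2\Big(\frac{\sigma^2}{n}+\frac{kN^2}{n^2}\Big)\Big\},\qquad k=\min\Big\{s\log\frac{eM}{s},\ \frac nN\Big\},
\]
where $\sigma$ is the noise level and $\Gamma$ is an extrapolation constant that is known before the experiment and stays finite under exact collinearity. The upper bound holds on every graph and for all features. The matching lower bound holds when fully treated neighborhoods are rare. For features that are affine in the treatments we find the exact rate in terms of $n,N,s,M$ alone: when $M\ge\max\{n,s^4\}$, uniformly consistent estimation is possible if and only if $N\min\{s\log M,N\}=o(n)$. We also give asymptotically exact confidence intervals. The main tool is a cross-fitting scheme that splits the treatments into about $\log n$ folds and has optimal dependence on $N$.
\end{abstract}

\section{Introduction}

When the units of an experiment interact, one unit's outcome can depend on the treatments of others, and the difference in means no longer estimates the effect of treating everyone. Weighting by exposure probabilities \citep{aronow} removes the bias, but under a Bernoulli design a neighborhood is fully treated with exponentially small probability. \citet{chin} instead fits a linear model in known features of the graph and the assignment, and extrapolates it; see also \citet{tong}. \citet{han} allow the features to be unknown. They generate many candidates with ReFeX \citep{refex} and select among them with the LASSO. Their main result, Theorem~4.3, gives consistency for the global average treatment effect (GATE) when the model is sparse and the design matrices have normalized columns and satisfy a restricted eigenvalue (RE) condition. They check that condition for two features on disjoint cliques of bounded size. They give no lower bound, and leave the validity of their confidence intervals open.

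Later work on high-dimensional adjustment has mostly treated effects that need no extrapolation. \citet{zhang} prove asymptotic normality for LASSO adjustment with assignment-dependent features, assuming exposure probabilities bounded away from zero. \citet{du} study high-dimensional interference functions, with an RE condition for their regularized fit. \citet{hayes} show that neighborhood averages become collinear as degrees grow. Minimax theory for network experiments \citep{cortez,kandiros,karwa} concerns outcomes that vary freely across units, so feature selection plays no role there. For independent data, \citet{law} give inference without RE-type conditions. Our estimator also draws on debiasing with Riesz representers \citep{cns,hirshberg}, which are known exactly in an experiment \citep{harshaw}.

Debiasing calls for cross-fitting, which is costly on a network. \citet{viviano} trains within color classes of the dependency graph. \citet{emmenegger} and \citet{yu} drop every training unit that shares a treatment with an evaluation unit. For weights that depend on a whole neighborhood, \citet{yu} use a number of folds of the order of the second-order degree $d_2$. Their sufficient condition for adjusting the indirect effect with $d$ covariates then reads $d\,d_2^4\log^2d_2=o(n)$, in a framework that, unlike ours, has no outcome model. Closest to our scheme, \citet{sullivan} reserve only part of each unit's treatments and center conditionally on the rest, which gives exact unbiasedness for a known linear exposure. To our knowledge, no earlier work gives the rate at which the GATE can be estimated in the model of \citet{han}.

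In this article we find that rate, with no RE condition and no logarithmic gap (Theorems~\ref{thm:main} and~\ref{thm:linear}). The key step is to choose a thin training set first and to hold out the treatments that it does not touch. We begin with the setup and with the constant that replaces the restricted eigenvalue. We then describe the estimator, give matching upper and lower bounds, and construct a confidence interval. We end with a discussion. All proofs are in Appendix~\ref{app}.

\section{Setup}

The $n$ units are the vertices of a known undirected graph. The treatments $W_1,\dots,W_n$ are i.i.d.\ Bernoulli$(p)$ with $0<p<1$, and we put $\mu=\min\{p,1-p\}$. ReFeX starts from base features of each unit's 1-hop neighborhood, such as the fraction $\rho_i$ or the number $\nu_i$ of treated neighbors, and aggregates them over neighbors $T$ times. The result is a known vector $u_i(w)\in\mathbb R^M$ that depends on the assignment $w$ only through $w_{B_i}$, where $B_i$ is the ball of radius $T+1$ around $i$. We call any such collection of $M$ features a \emph{dictionary}, however it was produced. Features may involve fixed pre-treatment covariates. Let $N\le n$ be an integer with $|B_i|\le N$ for all $i$. By symmetry, each unit lies in at most $N$ of the balls.

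An \emph{array} is a tuple $g=(g_1,\dots,g_n)$ in which $g_i$ is a real function of $w_{B_i}$. For $r\in\{1,2\}$ write
\begin{gather*}
\tau(g)=\frac1n\sum_i\{g_i(\one)-g_i(\zero)\},\qquad \langle g,h\rangle=\frac1n\sum_i\E[g_i(W)h_i(W)],\\
\|g\|_r^r=\frac1n\sum_i\E|g_i(W)|^r,\qquad |g|_r^r=\frac1n\sum_i|g_i(W)|^r,\qquad \|g\|_\infty=\max_{i,w}|g_i(w)|.
\end{gather*}
If $g$ is estimated from the data, it is held fixed inside these expectations. They can be computed because the design is known.

For an integer $j$, let $\cL_j$ be the set of arrays
\begin{equation}\label{eq:model}
g_i(w)=w_i\,\beta_1^Tu_i(w)+(1-w_i)\,\beta_0^Tu_i(w)
\end{equation}
in which $\beta_0$ and $\beta_1$ are supported on a common set of at most $j$ features. Fix $1\le s\le M$ and let $\cF=\{f\in\cL_s:\|f\|_\infty\le1\}$.

\begin{assumption}[Sparse linear interference]\label{ass}
$Y_i(w)=f_i(w)+\epsilon_i$ for some $f\in\cF$. The errors are independent of each other and of $W$, and for some $\sigma\in[0,1]$ they satisfy $\E e^{\lambda\epsilon_i}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.
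\end{assumption}

We observe $W$ and $Y_i=Y_i(W)$, and the GATE is $\tau=\tau(f)$. This is the model behind the theorem of \citet{han}, with two changes. Their proof uses Gaussian errors, and we allow sub-Gaussian ones. We also bound the mean outcome, in units chosen so that this bound and $\sigma$ are at most one. Without such a bound, the examples behind Theorem~\ref{thm:main}(b) have infinite minimax risk. We do not bound the coefficients or normalize the features.

Throughout,
\[
m=n/N,\qquad k_0=s\log(eM/s),\qquad k=\min\{k_0,m\}\ge1 .
\]
The letters $c,C$ denote positive absolute constants, and $c_p,C_p$ denote positive constants that depend only on $p$.

\section{Extrapolation with model-free covariates}

Let $U^a$ be the matrix with rows $u_i(W)^T$ for the units with $W_i=a$. The RE condition over a set $S$ of features asks that $n^{-1}\|U^ax\|_{\ell_2}^2\ge\kappa\|x\|_{\ell_2}^2$ for $a=0,1$ and all $x$ with $\|x_{S^c}\|_{\ell_1}\le3\|x_S\|_{\ell_1}$. It is restrictive even for the simplest features.

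\begin{example}[Failure of the RE condition]
Suppose that $S$ contains $\rho$. If the dictionary has an intercept, the combination $\rho-p$ shows that $\kappa=O_{\PP}(1/d_{\min})$, where $d_{\min}$ is the minimum degree. If the graph is $d$-regular and the dictionary contains $\nu$, then $\rho-\nu/d=0$ and no $\kappa>0$ works.
\end{example}

The RE condition serves to recover the coefficients, but the GATE is only one linear functional of them. What matters is how large that functional can be for a model that is small on typical assignments.

\begin{definition}[Extrapolation constant]
For an array $\psi$, which we call a \emph{weight}, let
\[
\bias(\psi)=\sup_{0\ne g\in\cL_{2s}}\frac{|\tau(g)-\langle\psi,g\rangle|}{\|g\|_1}.
\]
The \emph{extrapolation constant} of the dictionary is
\[
\Gamma=\min_\psi\big\{\|\psi\|_\infty+\sqrt k\,\bias(\psi)\big\}.
\]
We also write $\Lambda_j=\sup_{0\ne g\in\cL_j}|\tau(g)|/\|g\|_1$, and call $\psi$ \emph{exact} if $\langle\psi,g\rangle=\tau(g)$ for all $g\in\cL_M$.
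\end{definition}

These quantities do not involve the outcomes. They are finite because every assignment has positive probability. The minimum exists because the objective is continuous and coercive on a finite-dimensional space.

\begin{proposition}\label{prop:gamma}
\begin{enumerate}
\item[(a)] There is an exact weight with $\|\psi\|_\infty=\Lambda_M$, and $\Lambda_{2s}\le\Gamma\le\min\{\Lambda_M,\sqrt k\Lambda_{2s}\}$.
\item[(b)] If every feature is a polynomial of degree at most $D$ in $w$, then $\Lambda_M^2\le e\mu^{-2}(9N/\mu^2)^D$.
\item[(c)] Suppose that the features are bounded by one in absolute value, and that with probability at least $1/2$ the RE condition holds over all sets of size $s$. Then $\Lambda_{2s}\le4s/\kappa$.
\end{enumerate}
\end{proposition}

By (c), an RE condition controls $\Gamma$. By (b), no such condition is needed for the usual ReFeX features. Sum and mean aggregation of $\rho$, $\nu$ and covariates gives $D=1$ at every depth. The mean and variance dictionary in the experiments of \citet{han} has $D\le2^{T+1}$.

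\begin{example}[An explicit weight]\label{ex:weight}
Let $p=1/2$ and $D=1$. Put $V_i=\sum_{j\in B_i\setminus\{i\}}(2w_j-1)$ and $c_i=(|B_i|-1)/\E|V_i|$, with $c_i=0$ if $B_i=\{i\}$. Averaging an affine function of $w_{B_i\setminus\{i\}}$ against $1+c_i\operatorname{sgn}V_i$ returns its value at $\one$, and against $1-c_i\operatorname{sgn}V_i$ its value at $\zero$. Hence $\psi_i=2(2w_i-1)+2c_i\operatorname{sgn}V_i$ is exact, and $\|\psi\|_\infty\le C\sqrt N$.
\end{example}

\section{Inference with model-free covariates}

We first define the estimator and analyze its cross-fitting step. We then state the minimax rates and give a confidence interval.

\subsection{Estimation}

Given a weight $\psi$, we split $\tau(f)$ into $\langle\psi,f\rangle$ and the remainder $\tau(f)-\langle\psi,f\rangle$. For $R\subseteq[n]$ and an array $h$, held fixed in the expectation, define
\[
\Phi_R(h)=\frac1n\sum_i\E[\psi_i(W)h_i(W)\mid W_R].
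\]
The weighted mean $n^{-1}\sum_i\psi_i(W)Y_i$ equals $\Phi_{[n]}(f)$ plus noise, while its target is $\Phi_\emptyset(f)=\langle\psi,f\rangle$. Algorithm~\ref{alg} passes from one to the other by integrating out the treatments in folds. It uses a \emph{learner}: a possibly randomized rule that maps a set $I$ of units, their outcomes and the treatments in $\bigcup_{i\in I}B_i$ to an array bounded by one.

\begin{algorithm}[ht]
\caption{Cross-fitting over treatments}\label{alg}
\begin{algorithmic}[1]
\Require Data $(W,Y)$, a weight $\psi$, a learner.
\Ensure An estimate $\hat\theta$ of $\langle\psi,f\rangle$.
\State Set $\hat\theta=n^{-1}\sum_i\psi_i(W)Y_i$, $R_0=[n]$ and $t=0$.
\While{$R_t\ne\emptyset$}
\State Increase $t$ by one. Put each unit in $I_t$ independently with probability $1/(2N)$.
\State Apply the learner to $I_t$, with fresh randomness, and call the result $\hat f^t$.
\State Set $A_t=\bigcup_{i\in I_t}B_i$ and $R_t=R_{t-1}\cap A_t$.
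\State Subtract $\Phi_{R_{t-1}}(\hat f^t)-\Phi_{R_t}(\hat f^t)$ from $\hat\theta$.
\EndWhile
\State Return $\hat\theta$.
\end{algorithmic}
\end{algorithm}

A given treatment lies in $A_t$ with probability at most $1/2$, so the expected number of rounds is $O(\log n)$. The $t$-th fold $R_{t-1}\setminus A_t$ consists of treatments that $\hat f^t$ has not seen. We never need a unit whose whole neighborhood is unseen, and on an expander there may be none.

The optimal estimator uses two finite sets $\cH_1,\cH_2\subseteq\cF$. If $k_0>m$, both are $\{0\}$. Otherwise, for each set of $s$ features, take a maximal collection of members of $\cF$ supported on that set whose pairwise $\|\cdot\|_r$ distances exceed $(k/m)^{1/r}$. Let $\cH_r$ be the union of these collections. The learner is least squares over $\cH_2$. For the remainder we use all the data:
\[
\tilde f\in\arg\min_{h\in\cF}\sum_i\{Y_i-h_i(W)\}^2,\qquad \check f\in\arg\min_{h\in\cH_1}|h-\tilde f|_1 .
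\]
With a weight $\psi$ that attains $\Gamma$, our estimate $\hat\tau$ of the GATE is
\begin{equation}\label{eq:est}
\hat\theta+\tau(\check f)-\langle\psi,\check f\rangle,\quad\text{truncated to }[-2,2].
\end{equation}

\subsection{Cross-fitting properties}

In this subsection $f$ may be any array with $\|f\|_\infty\le1$. Let $\ell(h)=\sum_{i\in I_1}[\{Y_i-h_i(W)\}^2-\epsilon_i^2]$ be the excess training loss.

\begin{proposition}\label{prop:cf}
Write $\hat\theta-\langle\psi,f\rangle=n^{-1}\sum_i\psi_i(W)\epsilon_i+\Delta$. For every learner, $\E\Delta=0$. Suppose further that the learner takes values in a fixed finite set $\cH$, and that for some $K\ge0$
\begin{equation}\label{eq:K}
\E\,\ell(\hat f^1)\le K,\qquad \sum_{h\in\cH}\exp\{-m\|h-f\|_2^2/128\}\le e^K .
\end{equation}
Then $\E\Delta^2\le C\|\psi\|_\infty^2KN^2/n^2$.
\end{proposition}

With an exact weight and $f\in\cL_M$, Algorithm~\ref{alg} therefore turns any selection procedure, including ReFeX-LASSO with truncated predictions, into an unbiased estimator of the GATE. The variance bound also covers a LASSO learner that runs in polynomial time and needs no sparsity.

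\begin{proposition}\label{prop:lasso}
Suppose that the features are bounded by one in absolute value, that $f$ has the form \eqref{eq:model} with $\|\beta_0\|_{\ell_1},\|\beta_1\|_{\ell_1}\le1$, and that $\log(2M+1)\le m$. Let the learner minimize the training error under these two constraints. Let it then replace each fitted $\hat\beta_a$ by the average of $r=\lceil\{m/\log(2M+1)\}^{1/2}\rceil$ i.i.d.\ vectors with mean $\hat\beta_a$, each equal to zero or to a signed coordinate vector. If $\psi$ is exact, then $\hat\theta$ is unbiased for $\tau$ and
\[
\Var\hat\theta\le C\|\psi\|_\infty^2\big\{\sigma^2/n+(N/n)^{3/2}\sqrt{\log(2M+1)}\big\}.
\]
\end{proposition}

\subsection{Consistency and minimax rates}

Our main result is the following. Infima are over all estimators, which may be randomized and may use the graph and the dictionary.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] For every graph and every dictionary, under Assumption~\ref{ass},
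\[
\E(\hat\tau-\tau)^2\le C\min\Big\{1,\ \Gamma^2\Big(\frac{\sigma^2}n+\frac{kN^2}{n^2}\Big)\Big\}.
\]
\item[(b)] Let $N\le n/2$, $np^{N-1}\le1$, $1\le s\le M$, $\sigma\in[0,1]$ and $L\ge2/p^2$. There are a graph with $\max_i|B_i|\le N$ and a dictionary with $\Gamma\le\Lambda_M\le L$ such that, with $\mathcal N(0,\sigma^2)$ errors,
\[
\inf_{\hat\tau'}\sup_{f\in\cF}\E(\hat\tau'-\tau)^2\ge c_p\min\Big\{1,\ L^2\Big(\frac{\sigma^2}n+\frac{kN^2}{n^2}\Big)\Big\}.
\]
\end{enumerate}
\end{theorem}

The condition $np^{N-1}\le1$ says that $N$ is at least of order $\log n$. Neighborhoods of this size are rarely fully treated, so extrapolation is needed. In this range, the GATE can be estimated uniformly consistently over dictionaries with $\Gamma\le L$ if and only if the rate in (b) tends to zero.

The first term of the rate is already forced by a single known feature. The second is the price of not knowing the model, and for $\sigma=1$ it is at most the first exactly when $kN^2\le n$. In that case neither $s$ nor $\log M$ affects the rate.

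The lower bound uses min aggregation, which produces polynomials of high degree. Call a dictionary \emph{affine} if each feature is an affine function of $w$, as with sum and mean aggregation of $\rho$, $\nu$ and covariate-weighted counts of treated units. For these dictionaries the rate can be stated without $\Gamma$.

\begin{theorem}\label{thm:linear}
Let $k_1=s\log(eMn)$.
\begin{enumerate}
\item[(a)] For every graph and every affine dictionary, there is an estimator whose mean squared error under Assumption~\ref{ass} is at most
\[
C_p\Big\{\frac{\sigma^2N}n+\frac{N^2}{n^2}\min(k_1^2,\,kN)\Big\}.
\]
\item[(b)] Let $M\ge\max\{n,s^4\}$ and let the errors be standard normal. The supremum of $\inf_{\hat\tau'}\sup_{f\in\cF}\E(\hat\tau'-\tau)^2$ over graphs with $\max_i|B_i|\le N$ and affine dictionaries lies between $c_p$ and $C_p$ times
\[
\frac Nn+\frac{N^2}{n^2}\,k\min(k,N).
\]
For fixed $p$, it tends to zero if and only if $N\min\{s\log M,N\}=o(n)$.
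\end{enumerate}
\end{theorem}

In particular, sum and mean features admit a consistent estimator on every sequence of graphs with $Ns\log(eMn)=o(n)$, however collinear they are.

These bounds are uninformative when $N$ is of order $n$, although an RE condition may still hold there. A final projection keeps a guarantee for that case too. We ask for the RE condition over all sets of size $s$, so that it covers every possible true support.

\begin{proposition}\label{prop:re}
Let $\mathcal C=\{h\in\cF:n|h-\tilde f|_2^2\le32\sigma^2(6k_0+2\log n)\}$, and let $\hat\tau^\circ$ be the projection of $\hat\tau$ on the smallest interval containing $\tau(\mathcal C)$. Then $\E(\hat\tau^\circ-\tau)^2\le\E(\hat\tau-\tau)^2+16/n^2$. Suppose also that the features are bounded by one at $w=\zero$ and $w=\one$. Then, outside an event of probability at most $n^{-2}$, the RE condition over all sets of size $s$ implies
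\[
(\hat\tau^\circ-\tau)^2\le C\sigma^2s(k_0+\log n)/(\kappa n).
\]
\end{proposition}

For comparison, the argument of \citet{han} gives a squared error of order $\sigma^2Ms\log M/(\kappa^2n)$, which is linear in $M$.

\subsection{Confidence interval via a normal approximation}

When $kN^2$ is small relative to $n$, feature selection has no first-order effect on $\hat\theta$. A residual variance estimate then suffices, with no bootstrap and no clustering of the graph. Let
\[
\hat v=\frac1n\sum_i\psi_i(W)^2\{Y_i-\tilde f_i(W)\}^2 .
\]

\begin{theorem}\label{thm:ci}
Consider any sequence of problems that satisfy Assumption~\ref{ass}, with error variances bounded away from zero. Let $\psi\ne0$ have $\bias(\psi)=0$, and let the learner be least squares over $\cH_2$. If
\[
\frac{\|\psi\|_\infty^2}{\|\psi\|_2^2}\cdot\frac{kN^2}{n}\to0,
\]
then $\sqrt{n/\hat v}\,(\hat\theta-\tau)$ converges in distribution to $\mathcal N(0,1)$. Hence the coverage of $\hat\theta\pm z_{1-\alpha/2}\sqrt{\hat v/n}$ tends to $1-\alpha$, uniformly over $f\in\cF$.
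\end{theorem}

The theorem does not require the true features to be selected, or even to be identifiable. For the weight of Example~\ref{ex:weight}, the ratio of norms is bounded when all balls have comparable sizes.

\section{Discussion}

We have replaced the restricted eigenvalue condition for regression adjustment with model-free covariates by matching upper and lower bounds on the risk, and we have given confidence intervals that account for selection.

Several limitations remain. First, the lower bounds are worst-case over graphs and dictionaries. A particular dictionary may be easier, and the maximum $N$ is pessimistic for a graph with a few hubs. Second, the optimal estimators need $s$ and a bound on the mean outcome, and they search over subsets. The LASSO learner is fast, but its guarantee has a different second-order term. We have not studied either numerically. Third, we assume independent errors and interference of finite range, which excludes the untruncated linear-in-means model.

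\appendix
\section{Proofs}\label{app}

We first collect standard tools. The functions $\chi_S(w)=\prod_{j\in S}\{(w_j-p)/\sqrt{p(1-p)}\}$, $S\subseteq[n]$, form an orthonormal basis. Let $h$ be an array. A nonempty $S$ appears in the expansions of at most $N$ of the $h_i$, so Cauchy--Schwarz, applied to each coefficient, gives
\begin{equation}\label{eq:var}
\Var\sum_ih_i(W)\le N\sum_i\Var h_i(W).
\end{equation}
The same holds conditionally on any set of treatments. Every polynomial $g$ of degree at most $D$ satisfies \citep[Theorem~10.21]{odonnell}
\begin{equation}\label{eq:hyp}
\E g(W)^4\le(9/\mu)^D\{\E g(W)^2\}^2 .
\end{equation}

\begin{lemma}\label{lem:finner}
For $\alpha$ in a finite index set, let $X_\alpha$ be a function of $W_{S_\alpha}$ and let $c_\alpha\ge0$. Suppose that $\sum_{\alpha:j\in S_\alpha}c_\alpha\le1$ for every $j$. Then $\E\exp(\sum_\alpha c_\alpha X_\alpha)\le\prod_\alpha(\E e^{X_\alpha})^{c_\alpha}$. If also $0\le X_\alpha\le1$, then
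\[
\E\exp\sum_\alpha c_\alpha(X_\alpha-2\E X_\alpha)\le1,\qquad \E\exp\sum_\alpha c_\alpha(\tfrac12\E X_\alpha-X_\alpha)\le1 .
\]
\end{lemma}
\begin{proof}
The first claim is the generalized H\"older inequality of \citet{finner}; see \citet{gavinsky} for related tail bounds. The others follow because $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.
\end{proof}

\begin{lemma}\label{lem:select}
Suppose that $\E e^{Z_h}\le1$ for all $h$ in a finite set, and that the constants $\pi_h$ satisfy $\sum_he^{-\pi_h}\le e^K$. Then every random index $\hat h$ satisfies $\E(Z_{\hat h}-\pi_{\hat h})\le K$ and $\PP(Z_{\hat h}-\pi_{\hat h}>K+x)\le e^{-x}$.
\end{lemma}
\begin{proof}
We have $\E\exp(Z_{\hat h}-\pi_{\hat h})\le\sum_h\E e^{Z_h-\pi_h}\le e^K$. Apply Jensen's and Markov's inequalities.
\end{proof}

The next lemma is a local entropy bound in the manner of \citet{birge}.

\begin{lemma}\label{lem:net}
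Let $r\in\{1,2\}$ and $f\in\cF$. Some $f^\circ\in\cH_r$ has $\|f^\circ-f\|_r^r\le k/m$, and $\sum_{h\in\cH_r}\exp\{-m\|h-f\|_r^r/128\}\le e^{Ck}$.
\end{lemma}
\begin{proof}
If $k_0>m$, then $k=m$ and both claims are immediate. Otherwise $k=k_0\ge s$, and the first claim follows from maximality. Put $\delta=(k/m)^{1/r}$. For one set of $s$ features, the chosen points within $j\delta$ of $f$ are $\delta$-separated and lie within $2j\delta$ of any one of them, in a normed space of dimension at most $2s$. By comparing volumes, there are at most $(4j+1)^{2s}$ of them. There are at most $e^k$ sets of $s$ features. Grouping the points into shells of width $\delta$, and using $k\ge1$, we bound the sum by
\[
e^k\sum_{j\ge1}(4j+1)^{2k}e^{-k(j-1)/128}\le e^k\Big\{\sum_{j\ge1}(4j+1)^2e^{-(j-1)/128}\Big\}^k .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:ls}
For $x\ge0$, with probability at least $1-e^{-x}$, we have $n|\tilde f-f|_2^2\le32\sigma^2(6k_0+x)$.
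\end{lemma}
\begin{proof}
Condition on $W$ and put $y=\tilde f(W)-f(W)\in\mathbb R^n$. Optimality of $\tilde f$ gives $\|y\|_{\ell_2}^2\le2\epsilon^Ty$. The vector $y$ lies in one of at most $e^{k_0}$ fixed subspaces of dimension at most $2s+1$. The unit sphere of each has a $1/2$-net with at most $5^{3s}\le e^{5k_0}$ points. Hence $\|y\|_{\ell_2}\le4\max_z\epsilon^Tz$, where $z$ runs over at most $e^{6k_0}$ unit vectors. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gamma}]
(a) Arrays with the norm $\|\cdot\|_1$ form the $L_1$ space of a finite probability space, whose points are the pairs $(i,w_{B_i})$. By the Hahn--Banach theorem, the restriction of $\tau$ to the subspace $\cL_M$ extends to a functional $\langle\psi,\cdot\rangle$ with $\|\psi\|_\infty=\Lambda_M$. This weight and the zero weight give the two upper bounds. The lower bound holds because $k\ge1$ and $|\tau(g)|\le\{\|\psi\|_\infty+\bias(\psi)\}\|g\|_1$ for all $\psi$ and all $g\in\cL_{2s}$.

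(b) Let $P$ be a polynomial of degree at most $D$ in at most $N$ treatments. Since $\chi_S^2\le\mu^{-|S|}$, Cauchy--Schwarz gives, for every $w$,
\[
P(w)^2\le\E P^2\sum_{j\le D}\binom Nj\mu^{-j}\le e(N/\mu)^D\,\E P^2 .
\]
H\"older's inequality $\E P^2\le(\E|P|)^{2/3}(\E P^4)^{1/3}$ and \eqref{eq:hyp} give $\E P^2\le(9/\mu)^D(\E|P|)^2$. For $g\in\cL_M$ we can write $g_i=w_iP_1+(1-w_i)P_0$, where $P_0,P_1$ are such polynomials in $w_{B_i\setminus\{i\}}$. Then $\E|g_i|\ge\mu(\E|P_0|+\E|P_1|)$, and so
\begin{equation}\label{eq:unit}
|g_i(\one)-g_i(\zero)|\le\sqrt e\,\mu^{-1}(9N/\mu^2)^{D/2}\,\E|g_i(W)| .
\end{equation}
Now average over $i$.

(c) A $2s$-sparse vector $\beta$ lies in the RE cone of its $s$ largest coordinates. On the RE event, for $\beta\ne0$,
\[
\frac1n\sum_{i:W_i=a}|\beta^Tu_i(W)|\ge\frac{\|U^a\beta\|_{\ell_2}^2}{n\|\beta\|_{\ell_1}}\ge\frac{\kappa\|\beta\|_{\ell_1}}{2s}.
\]
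Hence $\|g\|_1\ge\kappa(\|\beta_0\|_{\ell_1}+\|\beta_1\|_{\ell_1})/(4s)\ge\kappa|\tau(g)|/(4s)$ for $g\in\cL_{2s}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cf}]
By scaling, assume $\|\psi\|_\infty=1$. Define $I_t$, $\hat f^t$ and $R_t$ for all $t\ge1$; the rounds after the algorithm stops contribute zero. Since $\PP(j\in A_t)\le1/2$, we have
\[
\PP(j\in R_{t-1})\le q_t:=2^{1-t}.
\]
Telescoping gives $\Delta=\sum_{t\ge1}\Delta_t$, where $\Delta_t=\Phi_{R_{t-1}}(g^t)-\Phi_{R_t}(g^t)$ and $g^t=f-\hat f^t$. For a fixed array $g$ put
\[
X_{i,R}(g)=\E[\psi_ig_i\mid W_R]-\E[\psi_ig_i],\qquad Q_t(g)=\sum_i\sum_{R\subseteq[n]}\PP(R_{t-1}=R)\,X_{i,R}(g)^2 .
\]
Both are functions of $W$. For random $g$ we evaluate them by substitution.

\emph{Step 1: conditioning.} Let $\mathcal G_t$ be generated by $I_1,\dots,I_t$, the errors, the learner's randomness and $W_{A_t}$. Given $\mathcal G_t$, the array $g^t$ is fixed and the treatments outside $A_t$ are i.i.d.\ Bernoulli$(p)$. Because $R_t=R_{t-1}\cap A_t$,
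\[
\E[X_{i,R_{t-1}}(g^t)\mid\mathcal G_t]=X_{i,R_t}(g^t).
\]
Thus $\E[\Delta_t\mid\mathcal G_t]=0$. The bounds $\E|\Delta_t|\le4\PP(R_{t-1}\ne\emptyset)\le4nq_t$ are summable, so $\E\Delta=0$. The conditional form of \eqref{eq:var} gives
\begin{equation}\label{eq:step1}
\E\Delta_t^2\le\frac N{n^2}\,\E\sum_iX_{i,R_{t-1}}(g^t)^2=\frac N{n^2}\,\E Q_t(g^t).
\end{equation}
The equality holds because $R_{t-1}$ is independent of $(W,\hat f^t)$.

\emph{Step 2: the learner's error.} Fix $h\in\cH$ and let $g=f-h$, so that $\|g\|_\infty\le2$. Writing $g_i$ for $g_i(W)$, we have $\ell(h)=\sum_{i\in I_1}(g_i^2+2\epsilon_ig_i)$. Since $\sigma\le1$,
\[
\E[e^{-(g_i^2+2\epsilon_ig_i)/4}\mid W]\le e^{-g_i^2/8}\le1-g_i^2/16 .
\]
Average over $I_1$, and then apply Lemma~\ref{lem:finner} with $X_i=g_i^2/32$ and $c_i=1/N$. This gives
\[
\E e^{-\ell(h)/4}\le\E\exp\Big(-\sum_i\frac{g_i^2}{32N}\Big)\le e^{-m\|g\|_2^2/64}.
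\]
Use Lemma~\ref{lem:select} with $Z_h=m\|f-h\|_2^2/64-\ell(h)/4$ and $\pi_h=m\|f-h\|_2^2/128$. By \eqref{eq:K}, and because all $\hat f^t$ have the same law,
\begin{equation}\label{eq:step2}
m\,\E\|g^t\|_2^2\le128(K+K/4)=160K .
\end{equation}

\emph{Step 3: geometric decay.} Again fix $g=f-h$. We apply Lemma~\ref{lem:finner} to the pairs $\alpha=(i,R)$, with
\[
X_\alpha=X_{i,R}(g)^2/16\in[0,1],\qquad S_\alpha=B_i\cap R,\qquad c_\alpha=\frac{\PP(R_{t-1}=R)}{Nq_t}.
\]
The total coefficient on a treatment $j$ is $|\{i:j\in B_i\}|\,\PP(j\in R_{t-1})/(Nq_t)\le1$, as required. Conditioning on $W_R$ keeps exactly the basis functions $\chi_S$ with $S\subseteq R$, and $\PP(S\subseteq R_{t-1})\le q_t$ for nonempty $S$. Hence $\E Q_t(g)\le q_t\sum_i\Var(\psi_ig_i)\le q_tn\|g\|_2^2$, and the lemma yields
\[
\E\exp\Big\{\frac{Q_t(g)}{16Nq_t}-\frac{m\|g\|_2^2}8\Big\}\le1 .
\]
Lemma~\ref{lem:select} with the same $\pi_h$, followed by \eqref{eq:step2}, now gives
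\[
\E Q_t(g^t)\le16Nq_t\big\{K+(\tfrac18+\tfrac1{128})\,m\,\E\|g^t\|_2^2\big\}\le CNq_tK .
\]
By \eqref{eq:step1}, $\E\Delta_t^2\le Cq_tKN^2/n^2$. Since $\sum_t\sqrt{q_t}<4$, Minkowski's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lasso}]
The rounding is Maurey's \citep{pisier}. Its output is bounded by one and takes at most $(2M+1)^{2r}$ values. Before rounding the excess loss is at most zero, because $f$ is feasible. Rounding preserves the mean of each prediction and adds a variance of at most $1/r$. Hence $\E\ell(\hat f^1)\le\E|I_1|/r=m/(2r)$, and \eqref{eq:K} holds with $K=4\sqrt{m\log(2M+1)}$. Apply Proposition~\ref{prop:cf}, noting that $n^{-1}\sum_i\psi_i(W)\epsilon_i$ has mean zero and variance at most $\|\psi\|_\infty^2\sigma^2/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $f^\circ\in\cH_2$ from Lemma~\ref{lem:net}. Least squares over $\cH_2$ satisfies $\E\ell(\hat f^1)\le\E\ell(f^\circ)=m\|f^\circ-f\|_2^2/2\le k/2$. So \eqref{eq:K} holds with $K=Ck$, and
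\begin{equation}\label{eq:theta}
\E(\hat\theta-\langle\psi,f\rangle)^2\le C\|\psi\|_\infty^2(\sigma^2/n+k/m^2).
\end{equation}
We next show that
\begin{equation}\label{eq:l1}
\E\|\check f-f\|_1^2\le Ck(\sigma^2/n+k/m^2).
\end{equation}
If $k_0>m$, this is immediate. Otherwise $k=k_0$, and we now take $f^\circ\in\cH_1$ from Lemma~\ref{lem:net}. The definition of $\check f$ gives
\[
|\check f-f|_1\le|f^\circ-\tilde f|_1+|\tilde f-f|_1\le|f^\circ-f|_1+2|\tilde f-f|_2 .
\]
Apply Lemma~\ref{lem:finner} with $X_i=|h_i(W)-f_i(W)|/2$ and $c_i=1/N$. Its lower-tail bound, together with Lemmas~\ref{lem:select} and~\ref{lem:net} for $\pi_h=m\|h-f\|_1/8$, shows that with probability at least $1-e^{-x}$
\[
m\|\check f-f\|_1/8\le m|\check f-f|_1/2+Ck+x .
\]
Its upper-tail bound for $h=f^\circ$ shows that $m|f^\circ-f|_1/2\le k+x$ with probability at least $1-e^{-x}$. Combining these with Lemma~\ref{lem:ls}, we get
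\[
\|\check f-f\|_1\le C\big\{\sigma\sqrt{(k+x)/n}+(k+x)/m\big\}
\]
with probability at least $1-3e^{-x}$. Integrating over $x$ proves \eqref{eq:l1}.

Since $\check f-f\in\cL_{2s}$ and $|\tau|\le2$, the estimator \eqref{eq:est} satisfies
\[
|\hat\tau-\tau|\le\min\big\{4,\ |\hat\theta-\langle\psi,f\rangle|+\bias(\psi)\,\|\check f-f\|_1\big\}.
\]
The claim follows from \eqref{eq:theta}, \eqref{eq:l1} and $\|\psi\|_\infty^2+k\bias(\psi)^2\le\Gamma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The hypotheses imply $N\ge2$. Let $m_0=\lfloor m/2\rfloor\ge m/4$. The graph is a disjoint union of $m_0$ stars and $m_0$ cliques, each on $N$ vertices, together with isolated vertices. For a vertex $i$ that is not isolated, let $e_i(w)$ be the minimum of $w$ over its neighbors. Fix $0<\gamma\le\gamma_0:=p^2L/(4m_0)$. For $z\in\mathbb R^{m_0}$ define the array
\[
F(z)_i=\begin{cases}z_te_i(w)&\text{if $i$ is a leaf of the $t$-th star},\\ \gamma(\sum_tz_t)\,e_i(w)&\text{if $i$ is in one of the $m_0$ cliques},\\0&\text{otherwise}.\end{cases}
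\]
Every feature will have the form $F(z)$, a covariate times a min aggregate. Unused features are zero.

A member of $\cL_M$ has the form $g_i=w_iF(z)_i+(1-w_i)F(z')_i$. It satisfies
\[
\tau(g)=\eta\sum_tz_t,\quad\text{where }\eta=\frac{N-1+m_0N\gamma}n\ge\frac\gamma4,\qquad \|g\|_1\ge\frac{p^2(N-1)}n\sum_t|z_t| .
\]
Therefore $\Lambda_M\le(1+2m_0\gamma)/p^2\le L$. Let $\mathcal E$ be the event that $e_i(W)=0$ for every vertex of the cliques. It is independent of the treatments in the stars, and $\PP(\mathcal E^c)\le m_0Np^{N-1}\le1/2$. It suffices to treat the two terms of the rate separately and to use the dictionary that belongs to the larger one.

\emph{The first term.} Assume $\sigma>0$. Take $\gamma=\gamma_0$ and the single feature $F(\one)$. Let $\delta=\min\{\sigma/\sqrt n,1/(2m_0\gamma_0)\}$. Since $m_0\gamma_0\ge1/2$, both $\delta F(\one)$ and $-\delta F(\one)$ lie in $\cF$. Given any assignment in $\mathcal E$, their mean vectors are at Euclidean distance at most $2\sigma$. So every test between them has average error probability at least an absolute constant. Their effects are $\pm\eta m_0\delta$, and $\eta m_0\delta\ge\min\{p^2L\sigma/(16\sqrt n),1/8\}$. The risk is therefore at least $c_p\min\{1,L^2\sigma^2/n\}$.

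\emph{The second term.} Let $b=1+\lfloor\log_2(M/s)\rfloor$ and $K=\min\{sb,m_0\}$. Since $b\ge\frac12\log(eM/s)$, we have $K\ge k/4$. Split $[K]$ into at most $s$ blocks of size at most $b$. For each block, include the features $F(z)$ for one member of each pair $\pm z$ of sign vectors supported on that block. This uses at most $s2^{b-1}\le M$ features, and $F(z)\in\cL_s$ for every $z\in\{\pm1\}^K\times\{0\}^{m_0-K}$. Set
\[
\gamma=\min\Big\{\gamma_0,\ \sqrt{\frac{1-p}{192K}}\Big\}
\]
and draw such a $z$ uniformly. By Chebyshev's inequality, $\PP(F(z)\notin\cF)=\PP(\gamma|\sum_tz_t|>1)\le(1-p)/192$.

Let $J$ be the number of the first $K$ stars whose center is untreated, and let $H$ be the sum of their signs. Markov's inequality for $K-J$ gives $\PP(J\ge(1-p)K/2)\ge(1-p)/2$. On $\mathcal E$ the data do not depend on these $J$ signs. So given $W\in\mathcal E$, the errors and the other signs, $H$ is a sum of $J$ independent fair signs. The Paley--Zygmund inequality and symmetry show that, for every real $y$, the event $|H-y|\ge\sqrt{J/2}$ has conditional probability at least $1/24$. Hence every estimator satisfies
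\[
\PP\Big(|\hat\tau'-\tau|\ge\tfrac12\eta\sqrt{(1-p)K}\Big)\ge\frac12\cdot\frac{1-p}2\cdot\frac1{24}=\frac{1-p}{96}.
\]
It follows that this event has probability at least $(1-p)/192$ for some fixed $z$ with $F(z)\in\cF$. The risk at this $z$ is at least $c_p\gamma^2K\ge c_p\min\{1,L^2k/m^2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(a)]
Theorem~\ref{thm:main}(a) and Proposition~\ref{prop:gamma} give the bound with $kN$. We construct a second estimator that attains the bound with $k_1^2$. One then uses whichever has the smaller bound.

Apply the Hahn--Banach theorem to \eqref{eq:unit} with $D=1$, one unit at a time. This gives a weight with $\|\psi\|_\infty\le A\sqrt N$, where $A$ depends only on $p$, such that $\E[\psi_ig_i]=g_i(\one)-g_i(\zero)$ for all $i$ and all $g\in\cL_M$. Define
\[
\tilde\tau=\tau(\tilde f)+\frac1n\sum_i\psi_i(W)\{Y_i-\tilde f_i(W)\}.
\]
Let $\xi_i(g)=\psi_i(W)g_i(W)-\E[\psi_ig_i]$ and $\bar\xi(g)=n^{-1}\sum_i\xi_i(g)$. Then $\tilde\tau-\tau=n^{-1}\sum_i\psi_i(W)\epsilon_i+\bar\xi(f-\tilde f)$, and the first term has second moment at most $A^2\sigma^2N/n$. We control the second with a quadratic offset, as in \citet{liang}. We claim that for some $\lambda_0=\lambda_0(p)\in(0,1]$,
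\begin{equation}\label{eq:offset}
\E\exp\{\pm\lambda_0\xi_i(g)-Ng_i(W)^2\}\le1\qquad\text{whenever }g\in\cL_M,\ \|g\|_\infty\le2 .
\end{equation}

Write $X=\sqrt Ng_i(W)$, $v=\E X^2$ and $\xi=\xi_i(g)$. Then $\E\xi=0$, $\E\xi^2\le A^2v$ and $|\xi|\le A|X|+4$. Since $X$ has degree at most two, \eqref{eq:hyp} and the Paley--Zygmund inequality give $\PP(X^2\ge v/2)\ge c_p$. Hence $\E e^{-X^2}\le1-c_p\min(v,1)$.

Let $|\lambda|\le1$ and $G=\E[e^{-X^2}(e^{\lambda\xi}-1)]$. The variable $(1+|\xi|)e^{|\xi|-X^2}$ is bounded by $C_p$, so $G\le C_p|\lambda|$. Using $\E\xi=0$ and $1-e^{-x^2}\le|x|$, we also have
\[
G=\E[e^{-X^2}(e^{\lambda\xi}-1-\lambda\xi)]+\lambda\E[\xi(e^{-X^2}-1)]\le C_p\lambda^2\E\xi^2+|\lambda|\,\E|\xi X|\le C_p|\lambda|v .
\]
Thus $\E e^{\lambda\xi-X^2}\le1-(c_p-C_p|\lambda|)\min(v,1)$, which proves \eqref{eq:offset}.

By Lemma~\ref{lem:finner} with $c_i=1/N$, we get $\E\exp\{\pm\lambda_0m\bar\xi(g)-n|g|_2^2\}\le1$. By comparing volumes, $\cF$ has a $1/n$-net in $\|\cdot\|_\infty$ with at most $\binom Ms(3n)^{2s}\le e^{3k_1}$ points. With probability at least $1-2e^{-x}$, every $h$ in the net satisfies
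\[
\lambda_0m|\bar\xi(f-h)|\le n|f-h|_2^2+3k_1+x .
\]
For the point $h$ nearest to $\tilde f$ we have $|\bar\xi(h-\tilde f)|\le2A/m$ and $n|f-h|_2^2\le2n|f-\tilde f|_2^2+2$. Lemma~\ref{lem:ls} then gives $|\bar\xi(f-\tilde f)|\le C_p(k_1+x)/m$ with probability at least $1-3e^{-x}$. Integrating over $x$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(b)]
The condition on $M$ gives $k_1\le3k_0$. If $k_0\le m$, the upper bound follows from part (a). If $k_0>m$, then $k^2/m^2=1$, and we use the better of part (a) and the estimator zero.

For the lower bound take $m_0=\lfloor m\rfloor\ge m/2$ disjoint cliques of size $N$. The remaining units are isolated and their features are zero. We always take $\beta_0=\beta_1$, and we write $\bar w$ for the treated fraction of a clique.

First use the single feature $\bar w-p$ with coefficient $\pm m^{-1/2}$. The two effects differ by at least $m^{-1/2}$. The Kullback--Leibler divergence between the two laws of the data is $2m_0p(1-p)/m\le1/2$. So the risk is at least $c/m$. This proves the lower bound when $\min(k,N)$ is at most any fixed constant, because $k\le m$. From now on we assume that $k$ and $N$, and hence $M\ge k$, exceed a large absolute constant.

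Let
\[
b=\min\Big\{\Big\lfloor\frac{\log M}{8\log6}\Big\rfloor,m_0\Big\},\qquad s'=\min\{s,\lfloor m_0/b\rfloor\},\qquad K=s'b .
\]
Then $ck\le K\le m_0$. Put $\gamma=\frac14\min\{1,\sqrt{N/K}\}$, so that $K\gamma^2=\min(K,N)/16$ is large.

\emph{Step 1: two ideal priors.} Define a random affine function $\phi$ of a clique's treatments, with values in $\{\pm1\}$. With probability $1/2$, let $\phi(w)=z(2w_j-1)$, where $j$ is uniform in the clique and $z$ is an independent sign with mean $\pm\gamma$. Otherwise let $\phi$ be a constant sign with mean $\mp\gamma(2p-1)$. For fixed $w$, the sign $\phi(w)$ has mean $\pm\gamma(\bar w-p)$. The effect $\phi(\one)-\phi(\zero)$ lies in $\{0,\pm2\}$ and has mean $\pm\gamma$ and variance at most $2$.

Under the prior $\Pi_\pm$, the first $K$ cliques receive independent copies of $\phi$, every unit in such a clique has $f_i=\phi$, and all other $f_i$ vanish. The divergence between signs with means $x$ and $-x$ is at most $4x^2$ for $|x|\le1/2$. So the divergence between the two laws of $(W,f(W))$ is at most $K\gamma^2/N\le1/16$, and their total variation distance is at most $1/4$. The variable $m\tau(f)$ has mean $\pm K\gamma$ and variance at most $2K$. It is therefore within $K\gamma/2$ of its mean with probability at least $15/16$. Using the sign of an estimator as a test, we find that every $\hat\tau'$ satisfies
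\begin{equation}\label{eq:ideal}
\sum_\pm\PP_{\Pi_\pm}\Big(|\hat\tau'-\tau(f)|\ge\frac{K\gamma}{2m}\Big)\ge1-\frac14-\frac18=\frac58 .
\end{equation}

\emph{Step 2: sparse priors.} We imitate $\Pi_\pm$ by the soft covering argument of \citet{wyner}. Split the $K$ cliques into $s'$ blocks of size $b$. For each block and each of the two priors, draw $J=\lfloor M/(2s)\rfloor\ge M/(4s)$ independent arrays from the prior and set them to zero outside the block. These at most $M$ arrays are the features. Each is a covariate plus a covariate-weighted count of treated units in $B_i$. Under $\hat\Pi_\pm$, the array $f$ is the sum over blocks of one of the $J$ features drawn from $\Pi_\pm$, chosen uniformly and independently. Then $f\in\cF$.

Fix $w$ and a block. The pair formed by the values of $f(w)$ on the block and the block's total effect takes at most $2^b(2b+1)\le6^b$ values. Its law under $\hat\Pi_\pm$ is the empirical distribution of $J$ independent draws from its law under $\Pi_\pm$. By Cauchy--Schwarz, the expected total variation distance between the two is at most $\frac12\sqrt{6^b/J}$.

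Under each prior the blocks are independent. Sum over the blocks and the two signs, and average over $W$. We find a dictionary for which the distances between the laws of $(W,f(W),\tau(f))$ under $\hat\Pi_\pm$ and under $\Pi_\pm$ add up to at most
\[
s\sqrt{6^b/J}\le2\sqrt{s^36^b/M}\le2M^{-1/16}\le1/8 .
\]
For this dictionary, \eqref{eq:ideal} holds for $\hat\Pi_\pm$ with $1/2$ on the right. The minimax risk is therefore at least $\frac14\{K\gamma/(2m)\}^2\ge c\,k\min(k,N)/m^2$.

Finally, let $y=\min(k,N)/m$. The rate lies between $y^2$ and $2y$. It tends to zero exactly when $y$ does, that is, when $N\min\{s\log M,N\}=o(n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:re}]
By Lemma~\ref{lem:ls}, $f\in\mathcal C$ with probability at least $1-n^{-2}$. On this event the projection does not increase the error, and otherwise the error is at most $4$. This proves the first claim. For $h,h'\in\mathcal C$, the two coefficient vectors of $h-h'$ are $2s$-sparse, so each lies in an RE cone. Cauchy--Schwarz gives $|\tau(h-h')|\le2\sqrt{s/\kappa}\,|h-h'|_2$. The squared length of the interval is thus at most $C\sigma^2s(k_0+\log n)/(\kappa n)$, and the interval contains $\tau$ when $f\in\mathcal C$.
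\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
Since $\bias(\psi)=0$, we have $\langle\psi,f\rangle=\tau$. The statistic $\sqrt{n/\hat v}\,(\hat\theta-\langle\psi,f\rangle)$ does not change when $\psi$ is rescaled, so assume $\|\psi\|_\infty=1$. Put $v_W=n^{-1}\sum_i\psi_i(W)^2\Var\epsilon_i$ and $v=\E v_W\le1$. The hypothesis gives $kN^2=o(nv)$. In particular, $nv\to\infty$ and eventually $k=k_0$.

By Proposition~\ref{prop:cf} with $K=Ck$, we have $n\E\Delta^2/v\to0$. By \eqref{eq:var}, $\Var v_W\le Nv/n=o(v^2)$, so $v_W/v\to1$ in probability. Given $W$, the terms $\psi_i(W)\epsilon_i$ are independent and centered, and
\[
\frac{\sum_i\psi_i(W)^4\,\E\epsilon_i^4}{(nv_W)^2}=O\Big(\frac1{nv_W}\Big)\to0\quad\text{in probability}.
\]
Lyapunov's theorem shows that $\sum_i\psi_i(W)\epsilon_i/\sqrt{nv_W}$ converges to $\mathcal N(0,1)$. The same display and Chebyshev's inequality show that $v_\epsilon=n^{-1}\sum_i\psi_i(W)^2\epsilon_i^2$ satisfies $v_\epsilon/v_W\to1$ in probability. By the triangle inequality and Lemma~\ref{lem:ls},
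\[
|\sqrt{\hat v}-\sqrt{v_\epsilon}|\le|\tilde f-f|_2=O_\PP(\sqrt{k/n})=o_\PP(\sqrt v).
\]
Slutsky's theorem gives the limit. Uniformity follows because the sequence of arrays $f$ was arbitrary.
\end{proof}

\end{document}
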